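# On the Generalization of Dual Averaging and Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual averaging is a standard method for learning with constraints and sparsity. On smooth convex losses it converges at the same rate as proximal gradient descent, which is also known to be stable and to generalize. Whether dual averaging shares these statistical guarantees has remained unclear. This paper settles the question.

First, we show that dual averaging can overfit on smooth convex losses, even with the $\ell_1$ regularizer or a box constraint. With $n$ samples, its excess risk can be of constant order after $O(\log n)$ full-batch steps, or after two stochastic passes. The same construction applies to mirror descent with a well-conditioned mirror map.

Second, we prove that the best worst-case excess risk of the full-batch method, over all stopping times, is $\Theta(1/\log n)$. Proximal gradient descent attains $O(1/\sqrt n)$.

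Third, we show that polynomial rates return if the losses are quadratic or if the constraint is a Euclidean ball.

## 1 Introduction

There are two classical ways to handle a constraint or a non-smooth regularizer. Proximal gradient descent applies the proximal map after each step and continues from the result. Dual averaging [11] accumulates gradients in a dual state and uses the proximal map only to read off the next query point. Its $\ell_1$ version, regularized dual averaging (RDA) [16], is widely used because its iterates are sparse.

Once samples are reused, dimension-free risk bounds usually come from algorithmic stability [5]. For smooth convex losses, a proximal gradient step is non-expansive, which leads to excess risk $O(1/\sqrt n)$ [9].

Much less is known about dual averaging. In a dissertation on federated optimization, Yuan [17, Chapter 4] bounds the discrepancy between dual states for *quadratic* objectives, building on Flammarion and Bach [8], and observes that no general stability theory is available. For the related mirror descent method, a single step can be expansive [2], and a perturbation of the initial point can grow exponentially [15]. These results do not determine the risk, since an unstable algorithm may still learn. We therefore ask:

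*On smooth convex losses, does dual averaging generalize as well as proximal gradient descent?*

### 1.1 Sharp Bounds for Dual Averaging

The answer is no, and the gap is exponential. To guarantee excess risk $\epsilon$ in every dimension, full-batch dual averaging needs $\exp(\Theta(1/\epsilon))$ samples (Theorems 1 and 2). Stochastic RDA is optimal after one pass and can have constant excess risk after the second (Corollary 3).

Our starting point is an idea from [17, Chapter 3]. There, accelerated gradient descent is destabilized by choosing a pattern of local curvatures that expands perturbations, and then planting that pattern along a trajectory of a single convex function.

We find such a pattern for dual averaging. Convexity restricts gradient differences only through *primal* differences. A dual coordinate can be pushed far into the region where the proximal map is flat, with no primal effect. A small primal difference can thus create a large hidden dual difference, which a later common force exposes. Alternating these two phases amplifies a tiny encoding of the training set to constant size.

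This mechanism needs changing curvature and many independent kinks. Theorem 4 gives polynomial rates in two settings that each lack one of these features.

**Table 1: Worst-case excess risk of full-batch methods on smooth convex losses, with the best stopping time.**

| Method | Setting | Excess risk | Reference |
|---|---|---|---|
| Proximal gradient | any regularizer | $O(n^{-1/2})$ | argument of [9] |
| Dual averaging | $\ell_1$, orthant, or box | $\Theta(1/\log n)$ | **Theorem 2** |
| Mirror descent | a mirror map of condition number $2^{10}$ | $\Theta(1/\log n)$ | **Theorem 2** |
| Dual averaging | quadratic losses, any regularizer | $O(n^{-2/5})$ | **Theorem 4(a)** |
| Dual averaging | Euclidean ball | $\tilde O(n^{-1/5})$ | **Theorem 4(b)** |

### 1.2 Additional Related Work

The closest work is by Vansover-Hager, Schliserman, Schlisselberg and Koren [15]. They construct a well-conditioned non-quadratic mirror map under which an initial perturbation $\epsilon$ grows to order $\min\{\epsilon e^{c\eta T},\log^{-3}(1/\epsilon)\}$. Like ours, their construction uses one coordinate as a clock. Our results concern a change in one training example, reach constant amplitude, bound the population risk itself, and cover the quadratic mirror map with standard regularizers.

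Attia and Koren proved that Nesterov's method is not uniformly stable [3]. They also stabilized mirror descent by adding regularization [4]. Theorem 1 shows that some such modification is necessary.

For non-smooth losses, overfitting is known for empirical risk minimizers [7, 6], gradient descent [1, 12, 10], and multi-pass SGD [14]. The last paper asks about the smooth case, and Corollary 3 answers the analogous question for lazily projected SGD. We borrow two devices from this literature: a loss built from nearly orthogonal vectors [7], and storing the sample in the iterate [12, 10]. Fitting a smooth convex function to prescribed gradients is in the spirit of [13].

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbf 1$ for the all-ones vector. Inequalities between vectors are coordinatewise. The letters $c,C$ and the symbols $O,\Omega,\Theta$ refer to positive absolute constants, which we do not optimize. The symbol $\tilde O$ also hides logarithms.

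## 2 Preliminaries

Given an i.i.d. sample $S=(z_1,\dots,z_n)$ from a distribution $\mathcal D$, with $n\ge2$, the goal is to minimize
$$\Phi(x):=F(x)+\psi(x),\qquad F(x):=\mathbb E_{z\sim\mathcal D}f(x;z).$$
Let $F_S$ be the empirical average of the losses, and let $\mathcal E(x):=\Phi(x)-\min\Phi$ be the excess risk. The regularizer $\psi$ is closed and convex, and the mirror map $h$ is $1$-strongly convex. Both are non-negative and vanish at $0$.

**Assumption 1.** Each $f(\cdot;z):\mathbb R^d\to\mathbb R$ is convex, $1$-smooth and $1$-Lipschitz. The objective $\Phi$ has a minimizer $x^\star$ with $h(x^\star)\le\frac12$.

**Algorithm 1 (Dual averaging).** Start from $x_0=y_0=0$. For $t=0,\dots,T-1$, take a non-empty batch $\mathcal B_t\subseteq[n]$ and set
$$g_t=\frac1{|\mathcal B_t|}\sum_{i\in\mathcal B_t}\nabla f(x_t;z_i),\qquad y_{t+1}=y_t-g_t,$$
$$x_{t+1}=\arg\min_x\Big\{-\langle y_{t+1},x\rangle+(t+1)\psi(x)+\frac{h(x)}{\eta_{t+1}}\Big\}.$$
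Return $\bar x_T=\frac1T\sum_{t=1}^Tx_t$.

**Assumption 2.** The step sizes satisfy $1\ge\eta_1\ge\eta_2\ge\dots>0$, and $\sqrt t\,\eta_t$ is non-decreasing.

This covers constant steps, $\eta_t=1/\sqrt t$, and $\eta_t=1/(1+b\sqrt t)$ with $b>0$. Put $\eta_0:=\eta_1$, $\eta:=\eta_T$, and define the *training time* $\tau:=T\eta$. Assumption 2 implies
$$\sum_{t=1}^T\eta_t\le2\tau,\qquad t\eta_t\le\tau\ \ (t\le T),\qquad \eta_t\le\sqrt2\,\eta\ \ (t\ge T/2),\qquad t(\eta_t-\eta_{t+1})\le\frac{\eta_{t+1}}2.\tag{1}$$

Let $T_1:=\lceil T/2\rceil$. We call the batches *balanced* if
$$\sum_{t<T_1:\ i\in\mathcal B_t}\frac1{|\mathcal B_t|}\ge\frac T{4n}\qquad\text{for every }i\in[n].$$
Full batches are balanced. So are single-example passes through the data, in any orders, when $T\ge2n$.

We study three geometries.

- **(G1)** $h=\frac12\|\cdot\|^2$, and $\psi$ is the indicator of $[0,\infty)^d$ or of $[0,1]^d$.
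- **(G2)** $h=\frac12\|\cdot\|^2$ and $\psi=\lambda\|\cdot\|_1$. This is RDA.
- **(G3)** $\psi=0$ and $h(x)=\frac12\sum_i\big(\max\{x_i,0\}^2+2^{10}\min\{x_i,0\}^2\big)$. With a constant step, this is ordinary mirror descent: $\nabla h(x_{t+1})=\nabla h(x_t)-\eta g_t$.

## 3 Theoretical Results and Discussions

### 3.1 Dual Averaging Overfits

**Theorem 1 (Lower bound).** Let the steps satisfy Assumption 2, and let $\tau\ge C\log n$. Let $K\in[2n]$ and $d=4609K+1$. Consider (G1), (G3), or (G2) with $\frac1\tau\le\lambda\sqrt d\le\frac18$. There is an instance satisfying Assumption 1 such that, for every balanced sequence of batches:

(a) Both $\mathbb E\,\mathcal E(x_T)$ and $\mathbb E\,\mathcal E(\bar x_T)$ are at least $cK/n$. If $K=2n$, both excess risks are at least $c$ for every sample.

(b) There are samples $S,S'$ that differ in one example and satisfy $\|x_T(S)-x_T(S')\|\ge c$.

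Taking $K=1$ shows that stability already fails in a fixed dimension. Taking $K=2n$ gives constant excess risk in dimension $O(n)$. The instance depends on $n$, $T$ and the step sizes.

The logarithmic threshold in Theorem 1 is sharp, and it determines the best attainable risk.

**Theorem 2 (Sharp rate).** Under Assumptions 1 and 2, Algorithm 1 with full batches satisfies
$$\mathbb E\,\mathcal E(\bar x_T)\le\frac1{2\tau}+\frac{2\tau e^{2\tau}}n.\tag{2}$$
Moreover, let $d=9218n+1$, and consider (G1), (G3), or (G2) with $\lambda=1/(8\sqrt d)$. For every step-size sequence satisfying Assumption 2,
$$\inf_T\ \sup\ \mathbb E\,\mathcal E(\bar x_T)=\Theta\Big(\frac1{\log n}\Big),$$
where the supremum is over instances satisfying Assumption 1.

For constant steps, even choosing the best iterate with a validation set does not help; see Remark 8.

With $\eta_t=1/\sqrt t$, one stochastic pass of dual averaging gives expected excess risk $O(1/\sqrt n)$ at the average of its query points [16]. A second pass can destroy this guarantee.

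**Corollary 3 (Two passes).** In the geometries of Theorem 2, let $n\ge C$ and $\eta_t=1/\sqrt t$. There is an instance on which two single-example passes, in any orders, give $\mathcal E(x_{2n})\ge c$ and $\mathcal E(\bar x_{2n})\ge c$ for every sample.

This is Theorem 1 with $T=K=2n$ and $\tau=\sqrt{2n}$.

### 3.2 When Dual Averaging Generalizes

**Theorem 4 (Polynomial rates).** Let $h=\frac12\|\cdot\|^2$, and use full batches and a constant step $\eta\le1$.

(a) Suppose the losses are quadratic and satisfy Assumption 1, with the bound $\|\nabla f\|\le1$ required only on $\operatorname{dom}\psi$. Then, for any $\psi$,
$$\mathbb E\,\mathcal E(\bar x_T)\le\frac1{2\tau}+\frac{4\tau\sqrt{1+\tau}}n.$$
This is $O(n^{-2/5})$ for $\tau=\Theta(n^{2/5})$.

(b) Suppose Assumption 1 holds and $\psi$ is the indicator of the unit Euclidean ball. For $\eta=1$ and $T=\lceil(n/\log n)^{1/5}\rceil$, we have $\mathbb E\,\mathcal E(\bar x_T)=O((\log n/n)^{1/5})$.

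Part (a) adapts the inverse-Hessian argument of [8, 17] to Hessians that may be singular. We do not claim that the two exponents are optimal.

## 4 Proof of Theorem 1

### 4.1 Proof Overview

We first treat the orthant and (G3) together. In both cases
$$x_t=\eta_t\,\sigma(y_t),\qquad \sigma(y):=\max\{y,\varepsilon y\}\ \text{ coordinatewise},\tag{3}$$
with $\varepsilon=0$ and $\varepsilon=2^{-10}$ respectively. The map $\sigma$ is $1$-Lipschitz and positively homogeneous. Fix
$$m=768K,\quad \gamma=\frac1{4\tau},\quad \rho=10^{-5},\quad N=\lfloor10^{-6}\tau\rfloor,\quad \delta=8^{-N}\rho,\quad \theta=\frac1{32n}.$$
Since $\delta$ decays exponentially in $\tau$, the condition $\tau\ge C\log n$ with $C$ large ensures
$$T\ge\tau\ge10^6,\qquad 108\,\delta/\theta^2\le\gamma.\tag{4}$$

Let $\mathcal U=\{\pm1/\sqrt m\}^m$. For $u\in\mathcal U$, define
$$P_u=(\max\{u,0\},\max\{-u,0\})\in\mathbb R^{2m},\qquad \bar P_u=P_{-u}.$$
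These are non-negative unit vectors with disjoint supports. They satisfy $P_u+\bar P_u=\mathbf 1/\sqrt m$ and $\langle P_u-\bar P_u,P_{u'}\rangle=\langle u,u'\rangle$.

We work with four *registers* $\xi=(\xi^0,\xi^1,\xi^2,\xi^3)\in(\mathbb R^{2m})^4$. Register $0$ holds a seed, and the other three are optimization variables.

**Step 1: amplification by a switching objective.** We first let the objective change with time, and amplify the seed $\delta P_u$ for all $u$ simultaneously.

**Lemma 5.** There are convex, positively homogeneous functions $U_t$ on $(\mathbb R^{2m})^4$, numbers $\omega_t\ge0$, and an index $r\in\{1,2,3\}$ with the following property. For every $u\in\mathcal U$ there are vectors $q_t$ such that the points
$$\xi_t^0=\delta P_u,\qquad \xi_t^j=\eta_t\,\sigma\Big(-\sum_{i<t}q_i^j\Big)\ \ (j=1,2,3),\qquad \hat\xi_t=\xi_t-4q_t\qquad(0\le t\le T)$$
satisfy the following.

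(a) $U_t=0$ and $q_t=0$ unless $T_1<t<3T/4$. The function $U_{t+1}-U_t$ is $\omega_t$-Lipschitz, and $\|q_{t+1}-q_t\|\le\omega_t$. Moreover,
$$\sum_t\omega_t\le\frac\gamma{10},\qquad \omega_t\le\frac{\eta\gamma}{100},\qquad \|q_t\|_\infty\le\frac\gamma{10\sqrt m}.$$

(b) $q_t\in\partial U_t(\hat\xi_t)$. For all $i,t$, the value $U_i(\hat\xi_t)$ does not depend on $u$, and $U_i(\delta P_u,0,0,0)\ge0$.

(c) $\xi_t^r=\alpha_tP_u-\beta_t\bar P_u$, where $\alpha_t\in[0,\frac32\rho]$ and $\beta_t\in[0,\frac12\rho]$ do not depend on $u$. For $t\ge3T/4$, we have $\alpha_t\ge\rho$ and $\beta_t=0$.

**Step 2: planting the switching pattern in one function.** One extra coordinate $s$, the clock, removes the dependence on time.

**Lemma 6.** There are a convex, $\frac14$-smooth, $\frac14$-Lipschitz function $H(s,\xi)$ and numbers $p_t\in[\gamma,1.1\gamma]$ such that, with $s_t=\eta_t\sum_{i<t}p_i$, the following hold for all $u\in\mathcal U$ and $\chi\in[0,1]$.

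(a) $\nabla H(s_t,\xi_t)=(-p_t,q_t)$ for $0\le t\le T$.

(b) $\nabla H(s_t,\chi\delta P_u,0,0,0)=(-p_t,0)$ for $t<T_1$.

(c) The point $(\frac12,\chi\delta P_u,0,0,0)$ minimizes $H$.

**Step 3: encoding the sample as a seed.** For $I\subseteq[K]$, define the non-empty closed convex set
$$\mathcal K_I=\{a\in\mathbb R^K:\ \|a\|\le1,\ \ a_i\ge\theta\text{ for }i\in I,\ \ a_i=0\text{ for }i\notin I\}.$$

**Lemma 7.** There are codewords $u_I\in\mathcal U$ with $|\langle u_I,u_{I'}\rangle|\le\frac1{16}$ for $I\ne I'$, and a $C^1$ map $\Gamma:\mathbb R^K\to\mathbb R^{2m}$, such that:

(a) Every value of $\Gamma$ has the form $\chi P_u$ with $\chi\in[0,1]$ and $u\in\mathcal U$, and $\Gamma(a)=0$ when $\|a\|>\frac32$.

(b) On $\mathcal K_I$, we have $\Gamma=P_{u_I}$ and $D\Gamma=0$.

(c) $\|D\Gamma\|\le12/\theta$, and $D\Gamma$ is $108/\theta^2$-Lipschitz.

**Step 4: penalizing the amplified codeword.** We add a loss that vanishes along the trajectory for every observed example. For every unobserved example, it is of constant size at the end of the trajectory.

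### 4.2 Details of Step 1: Proof of Lemma 5

*Stages.* Define
$$J_k=8^{k-N}\frac\rho\eta,\qquad L_k=\Big\lceil\frac{5120}\eta+2^{k-N}\frac T{100}\Big\rceil.$$
Starting at time $T_1$, run stages $k=1,\dots,N$ consecutively. Stage $k$ has two halves of $2L_k$ steps each. The total duration is at most $4\cdot5121N/\eta+0.08T\le T/8$, so all stages end before $3T/4$.

At step $i=0,\dots,2L_k-1$ of either half, set
$$Q_t=\frac{J_k}{L_k^2}\min\{i,2L_k-i\}.$$
Outside the stages, set $Q_t=0$. Over each half, $Q_t$ sums to $J_k$, peaks at $J_k/L_k$, and vanishes at the endpoints.

Let $r(0)=0$. For $k\ge1$, let $r(k)\in\{1,2,3\}$ be congruent to $k$ modulo $3$. In stage $k$, we call register $r(k-1)$ the *source* and register $r(k)$ the *target*. Set $r=r(N)$, and define
$$V_k(\xi)=\max_{u'\in\mathcal U}\Big\{\tfrac1{16}\langle P_{u'},\xi^{r(k-1)}\rangle+\langle\bar P_{u'},\xi^{r(k)}\rangle\Big\},\qquad V_k'(\xi)=-\Big\langle\frac{\mathbf 1}{\sqrt m},\xi^{r(k)}\Big\rangle.$$
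Both functions are convex, positively homogeneous and $\sqrt2$-Lipschitz.

- In the first half of stage $k$, let $U_t=Q_tV_k$. Let $q_t$ equal $\frac1{16}Q_tP_u$ in the source and $Q_t\bar P_u$ in the target.
- In the second half, let $U_t=Q_tV_k'$. Let $q_t$ equal $-Q_t(P_u+\bar P_u)$ in the target.

All other components of $q_t$ are zero. Outside the stages, $U_t=0$ and $q_t=0$.

*Proof of (a).* Take $\omega_t=2|Q_{t+1}-Q_t|$. The potential is switched only when $Q_t=0$, so the two difference bounds hold. Since $J_k/L_k\le4^{k-N}\cdot100\rho/\tau$,
$$\sum_t\omega_t=8\sum_k\frac{J_k}{L_k}\le\frac{1100\rho}\tau\le\frac\gamma{10}.$$
In particular $J_k/L_k\le\gamma/80$. This gives $\omega_t\le2J_k/L_k^2\le\eta\gamma/100$ in stage $k$, and $\|q_t\|_\infty\le Q_t/\sqrt m\le\gamma/(10\sqrt m)$.

*Proof of (c).* For $j\in\{1,2,3\}$, the dual state $-\sum_{i<t}q_i^j$ has the form $AP_u+B\bar P_u$, with coefficients independent of $u$. They evolve as follows in stage $k$.

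- In the first half, the target's $B$ falls from $0$ to $-J_k$. If $k\ge2$, the source's $A$ falls by $J_k/16=J_{k-1}/2$.
- In the second half, the target's $B$ returns to $0$, and its $A$ rises by $J_k$.

Thus a register gains $J_k$ as a target and loses half of that gain in the next stage. Hence $A\ge0\ge B$ at all times, and the primal state is
$$\xi_t^j=\eta_t(AP_u+\varepsilon B\bar P_u).$$
Throughout the first half of stage $k$,
$$A^{\rm target}\le\tfrac12(J_{k-3}+J_{k-6}+\cdots)\le\frac{J_k}{512},\qquad A^{\rm source}\ge\frac{J_k}{16}\quad(\text{the latter for }k\ge2).\tag{5}$$

Register $r$ is zero until $T_1$, and always has $A\le(1+\frac1{512})J_N$ and $|B|\le J_N$. After stage $N$, it has $A\ge J_N$ and $B=0$. Part (c) follows from $\eta J_N=\rho$ and from $\eta\le\eta_t\le\sqrt2\eta$ on $[T_1,T]$.

*Proof of (b).* Consider a point whose source equals $bP_u+b'\bar P_u$ and whose target equals $eP_u+e'\bar P_u$. If $u'$ agrees with $u$ in a fraction $\nu$ of its coordinates, the expression maximized in $V_k$ equals
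$$\nu\Big(\frac b{16}+e'\Big)+(1-\nu)\Big(\frac{b'}{16}+e\Big).$$
So $V_k=\max\{b/16+e',\,b'/16+e\}$ and $V_k'=-(e+e')$ at this point. Every register of every $\hat\xi_t$ has this form, with coefficients independent of $u$. Hence $U_i(\hat\xi_t)$ does not depend on $u$. The same formulas give $U_i(\delta P_u,0,0,0)\ge0$.

The inclusion $q_t\in\partial U_t(\hat\xi_t)$ is immediate except in a first half. There we must check that $u'=u$ attains the maximum.

The source of $\xi_t$ is a multiple of $P_u$, with coefficient at least $\eta_tJ_k/16$. For $k\ge2$ this is (5), and for $k=1$ it follows from $\delta=\eta J_1/8$. At $\hat\xi_t$ we therefore have
$$b\ge\frac{\eta_tJ_k}{16}-\frac{Q_t}4,\qquad b'=0,\qquad e\le\frac{\eta_tJ_k}{512},\qquad e'\ge-\frac{\eta_tJ_k}{1024}-4Q_t.$$
It follows that
$$\Big(\frac b{16}+e'\Big)-\Big(\frac{b'}{16}+e\Big)\ge\frac{\eta_tJ_k}{1024}-5Q_t\ge J_k\Big(\frac\eta{1024}-\frac5{L_k}\Big)\ge0.\qquad\blacksquare$$

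### 4.3 Details of Step 2: Proof of Lemma 6

For $t\le T$, set $p_t=\gamma+\sum_{i\ge t}\omega_i$ and $\hat s_t=s_t+4p_t$. Also set $p_{T+1}=0$. Then $p_t-p_{t+1}\ge\omega_t$ for all $t\le T$.

*The clock moves faster than the registers.* For $t<T$, (1) gives
$$s_{t+1}-s_t=\eta_{t+1}p_t-(\eta_t-\eta_{t+1})\sum_{i<t}p_i\ge0.45\,\eta_{t+1}\gamma.\tag{6}$$
Lemma 5(a) gives $\|q_i\|\le\gamma/10$. Since $\sigma$ is homogeneous and $1$-Lipschitz,
$$\|\xi_{t+1}-\xi_t\|\le\eta_{t+1}\|q_t\|+(\eta_t-\eta_{t+1})\sum_{i<t}\|q_i\|\le0.15\,\eta_{t+1}\gamma.$$
Passing to $\hat s$ and $\hat\xi$ changes each of these two bounds by at most $4\omega_t\le0.04\,\eta_{t+1}\gamma$. Summing over steps yields
$$\|\hat\xi_t-\hat\xi_i\|\le\hat s_t-\hat s_i\qquad(0\le i\le t\le T).\tag{7}$$

*A non-smooth interpolant.* For $0\le t\le T+1$, define the convex function
$$G_t(s,\xi)=-p_ts+U_t(\xi)+c_t.$$
Here $c_0=0$, and $c_{t+1}$ is chosen so that $G_{t+1}=G_t$ at $(\hat s_t,\hat\xi_t)$. By Lemma 5(b), these constants do not depend on $u$.

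The function $U_{i+1}-U_i$ is $(p_i-p_{i+1})$-Lipschitz, so
$$\big|(G_{i+1}-G_i)(s,\xi)-(p_i-p_{i+1})(s-\hat s_i)\big|\le(p_i-p_{i+1})\|\xi-\hat\xi_i\|.\tag{8}$$
Evaluate (8) at $(\hat s_t,\hat\xi_t)$ and use (7). We get $G_{i+1}\ge G_i$ for $i\le t$, and $G_{i+1}\le G_i$ for $i\ge t$. Thus $G_t$ attains the maximum in
$$H_0:=\max_{0\le i\le T+1}G_i$$
at this point. By Lemma 5(b), $(-p_t,q_t)\in\partial H_0(\hat s_t,\hat\xi_t)$.

*Smoothing.* Let $H(w)=\min_{w'}\{H_0(w')+\frac18\|w-w'\|^2\}$ be the Moreau envelope. It is convex and $\frac14$-smooth. It has the same minimizers as $H_0$ and inherits its Lipschitz bound $2\gamma\le\frac14$. It also satisfies
$$\nabla H(w)=g\iff g\in\partial H_0(w-4g).\tag{9}$$
Since $(s_t,\xi_t)-4(-p_t,q_t)=(\hat s_t,\hat\xi_t)$, part (a) follows.

For $t<T_1$, we have $U_t=0$ and $\hat\xi_t=(\delta P_u,0,0,0)$. Replacing $\hat\xi_t$ by $\chi\hat\xi_t$ leaves $G_t$ unchanged. It increases no other $G_i$, by homogeneity and Lemma 5(b). So $G_t$ still attains the maximum, and (9) gives (b).

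For (c), let $\xi=(\chi\delta P_u,0,0,0)$. Then
$$\hat s_T+\|\xi-\hat\xi_T\|\le(1.1\gamma\tau+4\gamma)+(\delta+\gamma\tau/10)<\tfrac12.$$
By (7), $\frac12-\hat s_i\ge\|\xi-\hat\xi_i\|$ for every $i\le T$. By (8), the constant function $G_{T+1}$ attains the maximum at $(\frac12,\xi)$. This point therefore minimizes $H_0$ and $H$. $\blacksquare$

### 4.4 Details of Step 3: Proof of Lemma 7

Draw the $2^K$ codewords independently and uniformly from $\mathcal U$. By Hoeffding's inequality, some pair violates the correlation bound with probability at most $4^Ke^{-m/512}=(4e^{-3/2})^K<1$. So suitable codewords exist.

Define
$$\phi_I(a)=\frac{9\operatorname{dist}(a,\mathcal K_I)^2}{\theta^2},\qquad \chi_I=\max\{1-\phi_I,0\}^2,\qquad \Gamma=\sum_I\chi_IP_{u_I}.$$
The support of $\chi_I$ is the closed $\theta/3$-neighborhood of $\mathcal K_I$, which is convex. Distinct sets $\mathcal K_I$ are at distance at least $\theta$, so these supports are disjoint. This proves (a) and (b).

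On the support of $\chi_I$, the gradient $\nabla\phi_I$ has norm at most $6/\theta$ and is $18/\theta^2$-Lipschitz. Hence $\nabla\chi_I=-2(1-\phi_I)\nabla\phi_I$ has norm at most $12/\theta$ and Lipschitz constant at most $(72+36)/\theta^2$ there. It vanishes on the boundary of the support. Splitting any segment at the boundaries of the supports proves (c). $\blacksquare$

### 4.5 Details of Step 4: Finishing the Proof of Theorem 1

*The instance.* Let $z$ equal each $i\in[K]$ with probability $\frac1{2n}$, and equal $0$ otherwise. The variable is $x=(a,s,\xi^1,\xi^2,\xi^3)$, of dimension $K+1+6m=d$.

For $z\in[K]$, let
$$\mathcal C_z=\operatorname{conv}\big\{\alpha P_{u_I}-\beta\bar P_{u_I}:\ I\ni z,\ \alpha\in[0,\tfrac32\rho],\ \beta\in[0,\tfrac12\rho]\big\},$$
$$\ell_z(v)=\min_{v'}\big\{\tfrac14\operatorname{dist}(v',\mathcal C_z)+\tfrac18\|v-v'\|^2\big\}.$$
The function $\ell_z$ is non-negative, convex, $\frac14$-smooth and $\frac14$-Lipschitz. It equals $\frac18\operatorname{dist}(v,\mathcal C_z)^2$ when this distance is at most $1$. Set $\ell_0=0$.

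Let $\mathbf e_z$ be the standard basis vectors of $\mathbb R^K$, with $\mathbf e_0=0$. Let $\varphi(a)=\frac12\|a\|^2$ for $\|a\|\le2$, and $\varphi(a)=2\|a\|-2$ otherwise. Define
$$f(x;z)=\underbrace{H(s,\delta\Gamma(a),\xi^1,\xi^2,\xi^3)}_{=:\tilde H(x)}+\gamma\big(\varphi(a)-\langle\mathbf e_z,a\rangle\big)+\ell_z(\xi^r).\tag{10}$$

*Verification of Assumption 1.* Convexity of $H$, the bound $\|\nabla H\|\le\frac14$, Lemma 7(c) and (4) give
$$\tilde H(x')\ge\tilde H(x)+\langle\nabla\tilde H(x),x'-x\rangle-\tfrac\gamma8\|a'-a\|^2.$$
So $\tilde H+\gamma\varphi$ is convex on $\{\|a\|<2\}$. On $\{\|a\|>\frac32\}$ we have $\Gamma=0$, so it agrees there with a convex function. It is thus locally convex everywhere, and hence convex. Therefore $f$ is convex.

By (4), the inner map of $\tilde H$ is $1$-Lipschitz and has a $\gamma$-Lipschitz derivative. So $f$ has smoothness at most $\frac14+\frac\gamma4+\gamma+\frac14\le1$, and Lipschitz constant at most $\frac14+3\gamma+\frac14\le\frac34$.

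The point $x^\star=(\frac1{2n}\mathbf 1,\frac12,0,0,0)$ lies in $[0,1]^d$ and has $h(x^\star)\le\frac12$. It minimizes the expectation of each of the three terms in (10) over $\mathbb R^d$. For the first term this is Lemma 6(c), and for the third it follows from $0\in\mathcal C_z$. Consequently,
$$\mathcal E(x)\ge\big(\tilde H(x)-\min H\big)+\mathbb E_z\,\ell_z(\xi^r).\tag{11}$$

*The trajectory.* Fix a sample. Let $I=\{z_1,\dots,z_n\}\setminus\{0\}$ and $u=u_I$. Put
$$W_t=\sum_{j<t}\frac1{|\mathcal B_j|}\sum_{i\in\mathcal B_j}\mathbf e_{z_i}.$$
We prove by induction on $t\le T$ that the clock and the registers of $x_t$ are those of Lemmas 5 and 6, and that the $a$-block of the dual state is
$$y_t^a=\gamma\Big(W_t-\sum_{j<t}a_j\Big).$$
This is clear for $t=0$. Suppose it holds up to time $t$.

We first locate $a_t$. If $0\le a_j\le\eta_j\gamma W_j$ for all $j<t$, then $\sum_{j<t}a_j\le2\tau\gamma W_t=W_t/2$ by (1). It follows, inductively from $a_0=0$, that
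$$\tfrac12\eta_t\gamma W_t\le a_t\le\eta_t\gamma W_t.$$
Thus $a_t$ is supported on $I$ and $\|a_t\|\le\frac14$, so $\nabla\varphi(a_t)=a_t$. For $t\ge T_1$, balance shows that every coordinate in $I$ is at least $\frac12\eta\gamma\frac T{4n}=\theta$. Hence $a_t\in\mathcal K_I$ for $t\ge T_1$.

We now compute the gradient at $x_t$.

- By Lemma 5(c), $\xi_t^r\in\mathcal C_z$ for every $z\in I$. So the third term of (10) contributes nothing.
- If $t<T_1$, Lemmas 6(b) and 7(a) show that $\nabla\tilde H(x_t)$ equals $-p_t$ in the clock coordinate and vanishes elsewhere.
- If $t\ge T_1$, Lemmas 6(a) and 7(b) show that $\nabla\tilde H(x_t)=(0,-p_t,q_t^1,q_t^2,q_t^3)$.

Together with (3), this gives the claim at time $t+1$.

*The risk.* By Lemma 5(c), register $r$ of both $x_T$ and $\bar x_T$ has the form $v=\alpha P_u-\beta\bar P_u$, with $\alpha\ge\rho/4$, $\beta\ge0$ and $\|v\|\le2\rho$. Thus $\langle P_u-\bar P_u,v\rangle\ge\rho/4$.

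If $z\in[K]\setminus I$, every codeword used in $\mathcal C_z$ differs from $u$. So the same linear functional is at most $2\rho/16$ on $\mathcal C_z$. Therefore
$$\operatorname{dist}(v,\mathcal C_z)\ge\frac\rho{8\sqrt2},\qquad \ell_z(v)\ge\frac{\rho^2}{1024}.$$
By (11), both excess risks are at least $\frac{\rho^2}{1024}\cdot\frac{K-|I|}{2n}$.

Each element of $[K]$ is unobserved with probability $(1-\frac1{2n})^n\ge\frac12$. If $K=2n$, then $K-|I|\ge n$ always. This proves (a).

For (b), take $S=(1,\dots,1)$ and $S'=(2,1,\dots,1)$ if $K\ge2$. If $K=1$, take $S=(0,\dots,0)$ and $S'=(1,0,\dots,0)$. The two codewords $u,u'$ are distinct. So the final registers are at distance $\alpha_T\sqrt{1-\langle u,u'\rangle}\ge\rho/2$.

*The box and the $\ell_1$ regularizer.* The orthant trajectory has all coordinates at most $1$. It is therefore also the trajectory for the box.

For (G2), use the loss $f(x;z)-\lambda\langle\mathbf 1,x\rangle$, which is still $1$-Lipschitz. The new objective is the expectation of (10) plus $2\lambda\|\min\{x,0\}\|_1$. So $x^\star$ remains a minimizer, and excess risks on the orthant are unchanged.

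Let $y_t$ be the dual state of the orthant run. Its negative entries lie in the registers. By Lemma 5(a) and $d\le7m$,
$$y_t\ge-\frac{t\gamma}{10\sqrt m}\mathbf 1\ge-\frac t{\tau\sqrt d}\mathbf 1\ge-t\lambda\mathbf 1.$$
Soft-thresholding $y_t+t\lambda\mathbf 1$ at level $t\lambda$ therefore gives $\max\{y_t,0\}$. By induction, RDA has dual state $y_t+t\lambda\mathbf 1$ and the same primal iterates as the orthant run. $\blacksquare$

**Remark 8 (One instance for all stopping times).** Take a constant step, full batches, $K=2n$ and $\tau=\Theta(\log n)$.

For $t<3T/4$, convexity and $\nabla H(s_T,\xi_T)=(-\gamma,0)$ give $\tilde H(x_t)-\min H\ge\gamma(s_T-s_t)$. By (6), this is $\Omega(1/\tau)$.

Now continue the run past $T$. We have $a_t=(1-(1-\eta\gamma)^t)\frac1n\sum_i\mathbf e_{z_i}$, which stays in $\mathcal K_I$. Both $G_T$ and $G_{T+1}$ attain the maximum at $(\hat s_T,\xi_T)$. So (9) gives $\nabla H(s,\xi_T)=(-(\hat s_T-s)/4,0)$ for $s\in[s_T,\hat s_T]$. The clock stays in this interval, and the registers never move again.

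By (11), every iterate has excess risk $\Omega(1/\log n)$, and every iterate from $3T/4$ on has excess risk $\Omega(1)$.

## 5 Proofs of Theorems 2 and 4

We use the standard convergence argument for dual averaging [11, 16], which we include for completeness.

**Lemma 9.** Let $G$ be convex and $1$-smooth. For every $w$, Algorithm 1 satisfies
$$(G+\psi)(\bar x_T)-(G+\psi)(w)\le\frac{h(w)}\tau+\frac1T\sum_{t<T}\langle g_t-\nabla G(x_t),\,w-x_{t+1}\rangle.$$

*Proof.* The iterate $x_t$ minimizes the $1$-strongly convex function
$$M_t(x)=\sum_{j<t}\big[G(x_j)+\langle g_j,x-x_j\rangle+\psi(x)\big]+\frac{h(x)}{\eta_t}.$$
Write $\zeta_t=g_t-\nabla G(x_t)$. Strong convexity, $\eta_{t+1}\le\eta_t$ and smoothness give
$$M_{t+1}(x_{t+1})\ge M_t(x_t)+(G+\psi)(x_{t+1})+\langle\zeta_t,x_{t+1}-x_t\rangle.$$
Convexity gives
$$M_T(x_T)\le M_T(w)\le T(G+\psi)(w)+\sum_{t<T}\langle\zeta_t,w-x_t\rangle+\frac{h(w)}\eta.$$
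Sum the first inequality, use $M_0(x_0)=0$, and apply Jensen's inequality. $\blacksquare$

For full batches, take $G=F_S$ and $w=x^\star$. For $1$-Lipschitz losses, the expected generalization gap is at most the largest change in the output caused by replacing one example [5, 9]. Hence
$$\mathbb E\,\mathcal E(\bar x_T)\le\frac1{2\tau}+\sup_{S,S'}\ \max_{t\le T}\|x_t-x_t'\|,\tag{12}$$
where $S,S'$ differ in one example and primes denote the run on $S'$.

### 5.1 Proof of Theorem 2

The map $y_t\mapsto x_t$ is $\eta_t$-Lipschitz, so
$$\|y_{t+1}-y_{t+1}'\|\le(1+\eta_t)\|y_t-y_t'\|+2/n.$$
By (1), $\|x_t-x_t'\|\le2\tau e^{2\tau}/n$. With (12), this proves (2).

The sequence $t\eta_t$ is unbounded and has increments at most $1$. At the first $T$ with $\tau\ge\frac14\log n$, the bound (2) is $O(1/\log n)$.

For the lower bound, Theorem 1 with $K=2n$ covers all $\tau\ge C\log n$. For smaller $\tau$, let $b=1/(4\max\{1,\tau\})$. Take a deterministic loss that depends only on the first coordinate. Its derivative equals $-b$ up to $\frac12$, rises linearly to $0$ at $\frac12+b$, and stays $0$ afterwards. In (G2), also subtract $\lambda\langle\mathbf 1,x\rangle$.

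The first coordinate of $x_t$ is then $bt\eta_t\le\frac14$. Hence $\mathcal E(\bar x_T)\ge b/4=\Omega(1/\log n)$. $\blacksquare$

### 5.2 Proof of Theorem 4(a)

Let $\Sigma$ be the Hessian of $F_S$, so that $0\preceq\Sigma\preceq\mathrm{Id}$. Put $M=(\Sigma+\tau^{-1}\mathrm{Id})^{-1}$ and $\|v\|_M^2=v^\top Mv$. Write $D_t=\eta(y_t-y_t')$ and $d_t=x_t-x_t'$.

Proximal maps are firmly non-expansive, so $\langle D_t,d_t\rangle\ge\|d_t\|^2$. Also,
$$D_{t+1}=D_t-\eta\Sigma d_t+\eta\zeta_t\qquad\text{with }\|\zeta_t\|\le2/n.$$
Using $M\Sigma=\mathrm{Id}-M/\tau$, $\Sigma M\Sigma\preceq\mathrm{Id}$ and $M\preceq\tau\,\mathrm{Id}$, we obtain
$$\begin{aligned}\|D_t-\eta\Sigma d_t\|_M^2&\le\|D_t\|_M^2-2\eta\langle D_t,d_t\rangle+\frac{2\eta}\tau\langle D_t,Md_t\rangle+\eta^2\|d_t\|^2\\&\le\Big(1+\frac\eta\tau\Big)\|D_t\|_M^2+(\eta^2-\eta)\|d_t\|^2\\&\le\Big(1+\frac1T\Big)\|D_t\|_M^2.\end{aligned}$$
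Since $\|\zeta_t\|_M\le2\sqrt\tau/n$, it follows that $\|D_t\|_M\le2\sqrt e\,\tau^{3/2}/n$ for $t\le T$. Therefore
$$\|d_t\|\le\|D_t\|\le\sqrt{1+1/\tau}\,\|D_t\|_M\le\frac{4\tau\sqrt{1+\tau}}n,$$
and (12) completes the proof. $\blacksquare$

### 5.3 Proof of Theorem 4(b)

On the ball, $x_t=\mu_ty_t$ with the single scalar $\mu_t=1/\max\{1,\|y_t\|\}$. For fixed $\mu\in(0,1]$, the map $y\mapsto y-\nabla F_S(\mu y)$ is a gradient step on the convex, $\mu$-smooth function $F_S(\mu y)/\mu$. It is therefore non-expansive.

For every sequence $\mu_1',\dots,\mu_T'\in\{0,n^{-2},2n^{-2},\dots,1\}$, define a population run by
$$x_0'=y_0'=0,\qquad y_{t+1}'=y_t'-\nabla F(x_t'),\qquad x_t'=\mu_t'y_t'.$$
The set $\mathcal N$ of all resulting points $x'_t$ does not depend on $S$. It has at most $(T+1)(n^2+1)^T$ elements.

For fixed $x$, the quantity $\|\nabla F_S(x)-\nabla F(x)\|$ has mean at most $1/\sqrt n$ and bounded differences $2/n$. McDiarmid's inequality and a union bound show that
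$$\Delta:=\max_{x\in\mathcal N}\|\nabla F_S(x)-\nabla F(x)\|\qquad\text{satisfies}\qquad\mathbb E\Delta=O\big(\sqrt{T\log n/n}\big).$$

Choose $\mu'$ by rounding the actual sequence $\mu$. Since $\|y_t'\|\le T$, non-expansiveness gives
$$\|y_{t+1}-y_{t+1}'\|\le\|y_t-y_t'\|+T/n^2+\Delta.$$
Hence $\|x_t-x_t'\|\le T\Delta+2T^2/n^2$, and so
$$\|g_t-\nabla F(x_t)\|\le\Delta+2\|x_t-x_t'\|\le3T\Delta+4T^2/n^2.$$
Apply Lemma 9 with $G=F$ and $w=x^\star$, using $\|x^\star-x_{t+1}\|\le2$. This yields
$$\mathbb E\,\mathcal E(\bar x_T)=O\Big(\frac1T+T^{3/2}\sqrt{\frac{\log n}n}+\frac{T^2}{n^2}\Big).$$
The stated choice of $T$ finishes the proof. $\blacksquare$
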